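\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On Kernel Regression Estimators with $m$ Numerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nadaraya-Watson estimator uses the responses through one weighted sum, its numerator. A local polynomial estimator uses several. We study all estimators built from $m$ such sums, with arbitrary kernels, combined in an arbitrary way which may depend on the whole design. In every dimension, for every H\"older regularity of the regression function and of the unknown design density, and for fixed or vanishing noise, we find the smallest $m$ for which the pointwise minimax rate is attainable. Without regularity of the design, it is exactly the number of sums used by local polynomials. For such designs we also find the rate for every smaller $m$: the quadratic risk is $n^{-2/(2+\mathfrak c_m)+o(1)}$, where $\mathfrak c_m$ solves a lattice point problem. For very regular functions, $\mathfrak c_m$ is the least log canonical threshold of an ideal of colength at most $m$. For $m=1$, the Nadaraya-Watson estimator with a single bandwidth has, up to logarithms, the best rate among all quotients at every noise level.
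\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random points of $Q:=[-1/2,1/2]^d$ with an unknown density $f$, and let
\[
Y_i=b(X_i)+\sigma\varepsilon_i\ ;\ i\in\{1,\dots,n\},
\]
where $\sigma\in[0,1]$ and the $\varepsilon_i$ are independent standard Gaussian variables, independent of the design. The aim is to estimate $b(0)$.

The estimator of Nadaraya \cite{Na} and Watson \cite{Wa} divides an estimator of $bf$ by an estimator of $f$. Comte and Marie \cite{CM} give each of the two its own bandwidth, select these bandwidths by the methods of \cite{GL,LMR}, and bound the integrated risk of the quotient in terms of the two separate risks. Their simulations contain a surprise. When $\sigma$ is small, the classical estimator with one cross-validated bandwidth is much more accurate, even if the numerator and the denominator of its competitor each receive their oracle bandwidth. They explain this heuristically. A more basic question remains: how accurate can a quotient be, with the best numerator and the best denominator, and what must be added when it falls short?

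The available answers concern particular estimators. For a function of regularity $\beta$, the minimax rate $n^{-\beta/(2\beta+d)}$ is reached by local polynomials (Stone \cite{St}). Its dependence on $\sigma$ is studied in DeVore {\it et al.} \cite{DV}. Fan \cite{Fa} showed that the bias term $b'f'/f$ gives the usual Nadaraya-Watson estimator zero minimax efficiency, and several variants are compared in \cite{ChM,JDP}. A variance term due to the random design, which survives when $\sigma=0$, appears in Singer's analysis of graph Laplacians \cite{Si}. These results do not exclude that other kernels, or a better denominator, would remove the defects. To our knowledge, no lower bound covering all such choices is known.

In this paper, we consider the class $\mathcal E_m$ of \textit{estimators with $m$ numerators},
\begin{equation}\label{class}
\widehat b=\Phi\Big(\sum_{i=1}^nK_1(X_i)Y_i,\dots,\sum_{i=1}^nK_m(X_i)Y_i\ ;\ X_1,\dots,X_n\Big).
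\end{equation}
The kernels $K_j:Q\to\R$ and the map $\Phi$ are arbitrary deterministic measurable functions. They may depend on $n$, on $\sigma$ and on the regularity parameters. No sign, smoothness, support or integrability condition is imposed. Thus $\mathcal E_1$ contains every quotient of a kernel or projection numerator by any function of the design, such as an adaptive density estimator, with any truncation. Any combination of $m$ Nadaraya-Watson estimators belongs to $\mathcal E_m$, including the ensembles used in \cite{Fo} to describe multi-head attention. The local polynomial estimator of degree $\ell$ has $\binom{d+\ell}{d}$ numerators.

Let $\gamma\ge0$ be the regularity of $f$. Our results are the following.
\begin{itemize}
\item We find the exact number of numerators required by the minimax rate (Section \ref{s_number}). For fixed $\sigma$, it is the number of monomials of degree less than $\max(1,\beta-\gamma)$. Small noise raises this number in the same way as a rough design does.
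\item We find the exponent of the best rate in $\mathcal E_m$, at every noise level, when $\gamma=0$, when $\gamma\ge\beta-1$, when $m=1$ and when $d=1$ (Section \ref{s_rate}). The optimal window may be anisotropic, although the model is isotropic. For $m=1$, one bandwidth is enough.
\item For fixed $\sigma$, no rule for selecting among $n^{o(1)}$ estimators of $\mathcal E_m$ improves these exponents (Section \ref{s_select}).
\end{itemize}
The upper bounds use standard tools (Section \ref{s_upper}). The lower bounds, proved in Section \ref{s_proofs}, have two parts. First, every accurate estimator in $\mathcal E_m$ gives rise to a space of polynomials of codimension at most $m$, all of which are small where the estimator puts its weight. Second, a set on which such a space is small cannot be much larger than a box. For the second part we borrow the degeneration to monomials of de Fernex, Ein and Musta\c t\u a \cite{FEM}, the semicontinuity theorem of Demailly and Koll\'ar \cite{DK}, and the Yomdin-Gromov parametrization \cite{Gr,Bu}.

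Two questions are left open. When $d,m\ge2$ and $0<\gamma<\beta-1$, we decide whether the minimax rate is attainable, but we do not find the exponent when it is not. Also, our risk is pointwise, and we make no claim about the integrated risk.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item For $s>0$, $\|g\|_{C^s}$ is the sum of the uniform norms on $Q$ of the derivatives of $g$ up to order $\ell=\lceil s\rceil-1$ and of the $(s-\ell)$-H\"older constants of those of order $\ell$. For measurable $g$, $\|g\|_{C^0}:=\sup_Q|g|$.
\item For $h\in(0,1]^d$ and $\alpha\in\mathbb N^d$: $h^\alpha:=\prod_jh_j^{\alpha_j}$, $|\alpha|:=\sum_j\alpha_j$, $|h|:=\max_jh_j$ and $V(h):=\prod_jh_j$. A \textit{lower set} is a subset of $\mathbb N^d$ which is stable under decreasing a coordinate.
\item $\chi:\R^d\to[0,1]$ is a smooth function supported in $Q$ and equal to $1$ on $Q/2$, and $\chi_\rho:=\chi(\cdot/\rho)$.
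\item The positive constants $c,C$ may change from line to line. They depend on $d,m,\beta,\gamma$ and on the quantities declared fixed in a statement, but never on $n$ or on the kernels. The same holds for $\asymp$.
\end{enumerate}

\section{Bound on the risk of an estimator with $m$ numerators}\label{s_upper}

Fix $d,m\ge1$, $\beta>0$ and $\gamma\ge0$.

\begin{assumption}\label{ass}
The function $b$ satisfies $\|b\|_{C^\beta}\le1$, and the density $f$ satisfies $\|f-1\|_{C^\gamma}\le1/2$.
\end{assumption}

\noindent For $\gamma=0$, the condition on the design is only $1/2\le f\le3/2$. The object of study is
\[
r_{n,m}:=\inf_{\widehat b\in\mathcal E_m}\ \sup_{b,f}\ \E\big[(\widehat b-b(0))^2\big]^{1/2},
\]
where, as everywhere below, the supremum is taken under Assumption \ref{ass}.

For $h\in(0,1]^d$, list the numbers $h^\alpha$, $\alpha\in\mathbb N^d$, in nonincreasing order with repetitions, and let $\lambda_m(h)$ be the term of rank $m+1$. For instance, $\lambda_1(h)=|h|$, and $\lambda_m(h)=h^m$ if $d=1$. Then
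\[
\Lambda:=\{0\}\cup\{\alpha:h^\alpha>\lambda_m(h)\}
\]
is a lower set with at most $m$ elements. We fit the monomials of $\Lambda$ on the box with sides $h_1,\dots,h_d$.

For $\alpha\in\Lambda$, let $k_\alpha$ vanish outside $Q$. On $Q$, take $k_\alpha(u):=u^\alpha$ if $\gamma=0$. If $\gamma>0$, take a polynomial such that $\int_Qk_\alpha(u)u^{\alpha'}du=\mathbf 1_{\alpha=\alpha'}$ whenever $|\alpha'|\le m+\beta+\gamma$. With $\xi_i:=(X_{i,j}/h_j)_{j\le d}$, put
\[
\widehat N_\alpha:=\frac1{nV(h)}\sum_{i=1}^nk_\alpha(\xi_i)Y_i
\quad\text{and}\quad
\widehat\Gamma_{\alpha\alpha'}:=\frac1{nV(h)}\sum_{i=1}^nk_\alpha(\xi_i)\xi_i^{\alpha'}.
\]
Let $\widehat\Gamma$ be the block indexed by $\Lambda\times\Lambda$. Define $\widehat b_h\in\mathcal E_m$ as the coordinate of index $0$ of $\widehat\Gamma^{-1}\widehat N$, truncated to $[-1,1]$, and as $0$ if $\widehat\Gamma$ is singular. For $m=1$, this is a truncated Nadaraya-Watson estimator with the same kernel and bandwidth in its numerator and its denominator.

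\begin{proposition}\label{upper}
There is a constant $h_0>0$ such that, if $|h|\le h_0$ and $nV(h)\ge1$, then
\[
\sup_{b,f}\E\big[(\widehat b_h-b(0))^2\big]^{1/2}\le C\Big(|h|^\beta+|h|^\gamma\lambda_m(h)+\frac{\sigma+\lambda_m(h)}{\sqrt{nV(h)}}+e^{-cnV(h)}\Big).
\]
\end{proposition}

\noindent The quantity $\lambda_m(h)$ is the size of the largest monomial which is not fitted. It produces a bias, through the irregularity of $f$, and a variance, through the randomness of the design. This leads to the rate
\begin{equation}\label{psi}
\psi_{n,m}:=\min_{h\in(0,1]^d,\ nV(h)\ge1}\Big\{|h|^\beta+|h|^\gamma\lambda_m(h)+\frac{\sigma+\lambda_m(h)}{\sqrt{nV(h)}}\Big\}.
\end{equation}

\section{The number of numerators required by the minimax rate}\label{s_number}

Fix $\sigma_0\in(0,1]$ and $\nu\in[0,\beta]$, and consider
\[
h_n:=n^{-1/(2\beta-2\nu+d)}\quad\text{and}\quad\sigma:=\sigma_0h_n^\nu.
\]
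The minimax rate over all estimators is $h_n^\beta\asymp(\sigma^2/n)^{\beta/(2\beta+d)}$. The value $\nu=0$ corresponds to fixed noise. At $\nu=\beta$, the rate has come down to the noiseless rate $n^{-\beta/d}$.

\begin{theorem}\label{number}
Let
\[
m^*:=\#\{\alpha\in\mathbb N^d:|\alpha|<\max(1,\beta-\gamma,\nu)\}.
\]
\begin{itemize}
\item[(i)] If $m\ge m^*$, then $r_{n,m}\asymp h_n^\beta$ for large $n$, up to a power of $\log n$ when $\nu=\beta$.
\item[(ii)] If $m<m^*$, then there exists $c>0$ such that $r_{n,m}\ge n^ch_n^\beta$ for large $n$.
\end{itemize}
\end{theorem}

\noindent For $\gamma=0$, we get $m^*=\binom{d+\ell}{d}$ with $\ell=\lceil\beta\rceil-1$. So an estimator with one numerator fewer than the local polynomial estimator loses a power of $n$, however it is designed. Each derivative of $f$ saves one degree, but only while the noise is large enough. In particular, a quotient can reach the minimax exponent if and only if $\beta\le\gamma+1$ and $\nu\le1$.

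\section{The best rate with a given number of numerators}\label{s_rate}

In this section, the bounds are uniform in $\sigma\in[0,1]$.

\begin{assumption}\label{cases}
At least one of the following holds: $\gamma=0$, $\gamma\ge\beta-1$, $m=1$, $d=1$.
\end{assumption}

\begin{theorem}\label{rate}
Under Assumption \ref{cases}, for every $\epsilon>0$ there exists $c_\epsilon>0$ such that, for large $n$,
\[
c_\epsilon n^{-\epsilon}\psi_{n,m}\le r_{n,m}\le C(\log n)^C\psi_{n,m}.
\]
The logarithm can be removed if $\sigma\ge C\psi_{n,m}\sqrt{\log n}$. If $\min(d,m)=1$, the factor $n^{-\epsilon}$ can be replaced by $(\log n)^{-C}$, and it can be removed unless $(d,m)=(2,1)$.
\end{theorem}

For rough designs the rate has a closed form. For $u\ge0$, consider
\begin{equation}\label{lct}
\mathfrak c(u):=\min\Big\{\sum_{j=1}^da_j\ :\ a\in[u,\infty)^d,\ \#\{\alpha\in\mathbb N^d:\langle a,\alpha\rangle<1\}\le m\Big\},
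\end{equation}
and put $\mathfrak c_m:=\mathfrak c(1/\beta)$.

\begin{corollary}\label{rough}
If $\gamma=0$, then
\[
r_{n,m}=n^{o(1)}\max\big\{(\sigma^2/n)^{1/(2+\mathfrak c_m)},\ n^{-1/\mathfrak c_m}\big\}.
\]
\end{corollary}

\noindent The number $\mathfrak c_m$ takes the place of $d/\beta$ in the classical rate. For $d=1$, it equals $1/\min(\beta,m)$. For $d=2$, $\beta\ge3$ and fixed $\sigma>0$, one gets the following values.
\[
\begin{array}{c|cccccc}
m&1&2&3&4&5&6\\\hline
\text{a minimizer }a&(1,1)&(\frac12,1)&(\frac12,\frac12)&(\frac12,\frac12)&(\frac13,\frac12)&(\frac13,\frac13)\\
\mathfrak c_m&2&3/2&1&1&5/6&2/3\\
r_{n,m}^2\text{ up to }n^{o(1)}&n^{-1/2}&n^{-4/7}&n^{-2/3}&n^{-2/3}&n^{-12/17}&n^{-3/4}
\end{array}
\]
Thus a second numerator improves the exponent, although two are too few to fit an affine function, whereas a fourth does not. For $\beta\ge m$, the constraint $a_j\ge1/\beta$ is automatic. In that case $\mathfrak c_m$ is the least log canonical threshold of an ideal of colength at most $m$ in $d$ variables, by Howald's formula \cite{Ho} and the degeneration used in \cite{FEM}.

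We now return to quotients.

\begin{corollary}\label{quotient}
With $s:=\min(\beta,\gamma+1)$,
\[
\psi_{n,1}^2\asymp\min_{n^{-1/d}\le h\le1}\Big\{h^{2s}+\frac{\sigma^2+h^2}{nh^d}\Big\}.
\]
Up to a power of $\log n$, this is the best quadratic risk in $\mathcal E_1$, and it is reached by a Nadaraya-Watson estimator with a single bandwidth. This holds up to a constant if $d\neq2$ and $\sigma\ge C\psi_{n,1}\sqrt{\log n}$.
\end{corollary}

\noindent A second bandwidth, or any other change of the denominator, therefore cannot improve the exponent. The regularity of the best quotient is $\min(\beta,\gamma+1)$, while bounding the risks for $bf$ and $f$ separately only gives $\min(\beta,\gamma)$.

\begin{remark}\rm
For $d=1$ and $s=2$, there are three regimes:
\[
\psi_{n,1}^2\asymp
\begin{cases}
(\sigma^2/n)^{4/5}&\text{if }\sigma\ge n^{-1/3},\\
\sigma/n&\text{if }n^{-1}\le\sigma\le n^{-1/3},\\
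n^{-2}&\text{if }\sigma\le n^{-1}.
\end{cases}
\]
In the second one, the best bandwidth has order $\sigma$ and does not decrease with $n$. The small noise experiments of \cite[Section 5.2.1]{CM} have $\sigma=0.1$ and $n\le1000$, so that $\sigma\le n^{-1/3}$. The bandwidths selected there are of order $0.1$ and decrease slowly with $n$. This is consistent with the second regime, although their design and their loss differ from ours.
\end{remark}

\section{A lower bound for bandwidth selection procedures}\label{s_select}

Any choice of the denominator based on the design is already allowed in \eqref{class}. The next result covers data driven numerators.

\begin{theorem}\label{select}
Fix $\sigma\in(0,1]$ and let Assumption \ref{cases} hold. If $N=n^{o(1)}$ and $\widehat b_1,\dots,\widehat b_N\in\mathcal E_m$, then
\[
\sup_{b,f}\E\Big[\min_{j\le N}(\widehat b_j-b(0))^2\Big]^{1/2}\ge n^{-o(1)}\psi_{n,m}.
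\]
\end{theorem}

\noindent The minimum is inside the expectation, so the bound applies to every selection rule, even to one which knows $b$. For a dyadic collection of bandwidths, it applies to cross-validation and to both procedures of \cite{CM}.

\section{Proofs}\label{s_proofs}

\subsection{Proof of Proposition \ref{upper}}

Write $V:=V(h)$. For $\alpha\in\Lambda$ and $|\alpha'|\le m+\beta$, the variable $\widehat\Gamma_{\alpha\alpha'}$ has variance at most $C/(nV)$ and mean
\[
\Gamma_{\alpha\alpha'}=\int_Qk_\alpha(u)u^{\alpha'}f(h_1u_1,\dots,h_du_d)du.
\]
The block $\Lambda\times\Lambda$ of $\Gamma$ has an inverse bounded by $C$. Indeed, for $\gamma=0$ it dominates half the Gram matrix of the monomials, and for $\gamma>0$ it equals $f(0)I+O(|h|^{\min(\gamma,1)})$. By Bernstein's inequality, $\|\widehat\Gamma^{-1}\|\le C$ outside an event of probability at most $Ce^{-cnV}$. On that event, the error is at most $2$.

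If $\alpha'\notin\Lambda$ and $|\alpha'|<\beta$, then $|\Gamma_{\alpha\alpha'}|\le C|h|^\gamma$. This is clear for $\gamma=0$. For $\gamma>0$, no multiple of $u^{\alpha'}$ has its exponent in $\Lambda$, so the Taylor polynomial of $f$ contributes nothing.

Now expand $b(X_i)=\sum_{|\alpha'|<\beta}b_{\alpha'}h^{\alpha'}\xi_i^{\alpha'}+O(|h|^\beta)$ for $\xi_i\in Q$. The terms with $\alpha'\in\Lambda$ are reproduced exactly, and the others have $h^{\alpha'}\le\lambda_m(h)$. So, when $\|\widehat\Gamma^{-1}\|\le C$, the error is at most a constant times
\[
\frac{|h|^\beta}{nV}\#\{i:\xi_i\in Q\}+\lambda_m(h)\sum_{\alpha\in\Lambda}\ \sum_{\alpha'\notin\Lambda,\,|\alpha'|<\beta}|\widehat\Gamma_{\alpha\alpha'}|+\frac\sigma{nV}\sum_{\alpha\in\Lambda}\Big|\sum_ik_\alpha(\xi_i)\varepsilon_i\Big|.
\]
Taking second moments gives the result.

\subsection{Two lemmas for the lower bounds}

Let $\Pi$ be the space of real polynomials of degree at most $m$ in $d$ variables, with the Euclidean norm $|p|$ of the coefficients. For a subspace $W$ with orthonormal basis $(p_j)$, put
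\[
P_W(x):=\Big(\sum_j|p_j(x)|^2\Big)^{1/2}.
\]
For real $x$, this is the maximum of $|p(x)|$ over the unit vectors $p$ of $W$.

We say that $\delta\in(0,1]$ is \textit{admissible} with constant $\mathfrak a$ if there exist a radius $\rho\le1$ with $\delta\le\rho^\beta\le\mathfrak a\delta$, a subspace $W\subset\Pi$ of codimension at most $m$, a function $F$ with $\|F-1\|_{C^\gamma}\le1/8$ and a bounded function $\kappa$ on $Q$ such that
\begin{align}
&\int\kappa\chi_\rho F\ge1/4,\label{K1}\\
&\int\kappa^2\chi_\rho^2(\sigma^2+\delta^2+P_W^2)\le\mathfrak an\delta^2,\label{K2}\\
&\Big|\int\kappa p\eta\Big|\le\mathfrak a\delta|p|\,\|\eta\|_{C^\gamma}\quad\text{for all $p\in W$ and all $\eta$.}\label{K3}
\end{align}
The function $\kappa$ plays the role of an equivalent kernel, and $W$ that of the polynomials which the numerators do not detect.

\begin{lemma}\label{key}
There is a constant $\mathfrak a$, depending only on $d,m,\beta,\gamma$, such that for $n\ge\mathfrak a$, every $\delta$ with $\max(2r_{n,m},n^{-\beta-1})\le\delta\le1/\mathfrak a$ is admissible with constant $\mathfrak a$.
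\end{lemma}

\begin{lemma}\label{volume}
For every $\epsilon>0$ there exists $C_\epsilon$ with the following property. For every $W\subset\Pi$ of codimension at most $m$ and all $t,\rho\in(0,1]$, there exists $h\in(0,\rho]^d$ such that $\lambda_m(h)\le t$ and
\[
\vol\{x\in\rho Q:P_W(x)\le t\}\le C_\epsilon t^{-\epsilon}V(h).
\]
\end{lemma}

\noindent They are proved in Sections \ref{p_key} and \ref{p_volume}. Admissibility will be used as follows. Say that $D\subset\rho Q$ \textit{carries} $\kappa$ if $\int_D|\kappa|\chi_\rho\ge c$. By \eqref{K1}, $\rho Q$ carries $\kappa$. By \eqref{K2} and the Cauchy-Schwarz inequality, any such $D$ satisfies
\begin{equation}\label{CS}
1\le Cn\delta^2\int_D\frac{dx}{\sigma^2+\delta^2+P_W(x)^2}.
\end{equation}

We also use two known inequalities. Let $P$ be a real polynomial of degree at most $2m$ in any number of independent variables. If these are all uniform on intervals, or all Bernoulli with parameters in $[1/4,3/4]$, then
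\begin{equation}\label{hyper}
\E(P^2)\le C(\E|P|)^2;
\end{equation}
see \cite[Theorem 7]{CW} and \cite[Chapter 10]{OD}. In the uniform case, by \cite[Theorem 8]{CW},
\begin{equation}\label{CW}
\mathbb P(|P|<y\,\E|P|)\le Cy^{1/(2m)}\ ;\ \forall y>0.
\end{equation}
Both constants depend only on $m$.

\subsection{Proof of Theorem \ref{number}}

Put $s:=\max(1,\beta-\gamma,\nu)$. If $m\ge m^*$, then $\lambda_m(h,\dots,h)\le h^s$. Proposition \ref{upper} with $h_j=h_n$ gives the upper bound in (i); when $\nu=\beta$, take $h_j=(C\log n)^{1/d}h_n$ instead. For the lower bound, the laws of the data under $b=0$ and under $b=ch_n^\beta\chi_{h_n}$, with $f=1$, have bounded Kullback divergence. Le Cam's two point argument concludes.

Assume now $m<m^*$, and put $\delta:=\max(2r_{n,m},h_n^\beta)$. If $\delta>h_n^{\beta/2}$, there is nothing to prove. Otherwise Lemma \ref{key} applies for large $n$, and $h_n\le\rho\le Ch_n^{1/2}$. Let $k:=\min(m,\lceil s\rceil-1)$, so that $1\le k<s$. The polynomials of degree at most $k$ form a space of dimension larger than $m$. So $W$ contains one of them, $p$, with $|p|=1$. Put $M:=\sup_{\rho Q}|p|$ and $D_y:=\{x\in\rho Q:|p(x)|\le yM\}$. By scaling, equivalence of norms and \eqref{CW},
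\[
M\ge c\rho^k,\qquad\sup_{\rho Q}|\partial^\alpha p|\le CM\rho^{-|\alpha|},\qquad\vol(D_y)\le Cy^{1/(2m)}\rho^d.
\]

If $k<\nu$, take $y:=h_n^{(\nu-k)/2}$. Then $yM\ge c\sigma/y$, and
\[
\int_{\rho Q}\frac{dx}{\sigma^2+p(x)^2}\le C\rho^d\sigma^{-2}(y^{1/(2m)}+y^2).
\]

Otherwise $k<\beta-\gamma$. Take $y:=L\rho^{(\beta-\gamma-k)/(1+\gamma)}$ with $L$ a large constant. Let $G$ be a smooth function on $\R$ with $G(z)=1/z$ for $|z|\ge1$, and put
\[
\eta:=\chi_\rho F\,(yM)^{-1}G\big(p/(yM)\big).
\]
Then $\|\eta\|_{C^\gamma}\le C(yM)^{-1}(y\rho)^{-\gamma}$, and \eqref{K3} gives $|\int\kappa p\eta|\le CL^{-1-\gamma}\le1/8$. Moreover $|\chi_\rho F-p\eta|\le C\chi_\rho\mathbf 1_{D_y}$. So $D_y$ carries $\kappa$, by \eqref{K1}.

In both cases $y\le n^{-c}$ for large $n$, and \eqref{CS} yields $1\le Cn^{1-c}\delta^2\rho^d\sigma^{-2}$. Since $\rho^\beta\le C\delta$ and $\sigma^2/n\asymp h_n^{2\beta+d}$, this gives $\delta\ge n^ch_n^\beta$ for large $n$, with a smaller $c$. Thus $\delta=2r_{n,m}$, and (ii) follows.

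\subsection{Proof of Theorem \ref{rate} and of its corollaries}

Note that $n^{-\beta}\le\psi_{n,m}\le4$. Also, the $m+1$ largest values of $h^\alpha$ can be found among the indices $|\alpha|\le m$. Hence
\begin{equation}\label{dilate}
\lambda_m(th)\le t^m\lambda_m(h)\quad\text{if $t\ge1$ and $t|h|\le1$.}
\end{equation}

\noindent\textbf{Upper bound.} The choice $h_j=n^{-1/(2d)}$ shows that $\psi_{n,m}\le Cn^{-c}$. So a minimizer $h$ in \eqref{psi} satisfies $|h|\le Cn^{-c}$. Apply Proposition \ref{upper} to $(C\log n)^{1/d}h$ and use \eqref{dilate}. If $\sigma\ge C\psi_{n,m}\sqrt{\log n}$, then $nV(h)\ge\sigma^2/\psi_{n,m}^2\ge C^2\log n$, and no dilation is needed.

\medskip\noindent\textbf{Lower bound.} We prove that every admissible $\delta\ge n^{-\beta-1}$ satisfies
\begin{equation}\label{claim}
\psi_{n,m}\le C_\epsilon n^\epsilon\delta,
\end{equation}
with the stated improvements when $\min(d,m)=1$. Here the constants also depend on $\mathfrak a$. The inequality is trivial when $\delta\ge c$. So, by Lemma \ref{key}, it holds for $\delta=\max(2r_{n,m},n^{-\beta-1})$. As $\psi_{n,m}\ge n^{-\beta}$, this maximum is $2r_{n,m}$ for large $n$, and the theorem follows.

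Assume that $\delta$ is small. It suffices to find $h\in(0,1]^d$ with
\begin{equation}\label{goal}
|h|^\beta+|h|^\gamma\lambda_m(h)\le C\delta
\quad\text{and}\quad
\sigma^2+\delta^2+\lambda_m(h)^2\le LnV(h)\delta^2,
\end{equation}
where $L=C_\epsilon\delta^{-\epsilon}\ge1$ and $\epsilon>0$ is arbitrary. Indeed, if $L^{1/d}|h|\le1$, then $L^{1/d}h$ is allowed in \eqref{psi}, and \eqref{dilate} gives $\psi_{n,m}\le CL^C\delta$. Otherwise $CL^{\beta/d}\delta\ge1$, and the same bound holds.

\medskip\noindent\textbf{Case $\gamma=0$.} Taking $\eta=\operatorname{sign}(\kappa p_j)$ in \eqref{K3} gives $\int|\kappa|P_W\le C\delta$. Thus $\{x\in\rho Q:P_W(x)\le t\}$ carries $\kappa$ when $t$ is a large constant multiple of $\delta$. Inequality \eqref{CS} and Lemma \ref{volume} give \eqref{goal}.

\medskip\noindent\textbf{Case $\gamma\ge\beta-1$.} Since $\lambda_m(h)\le|h|$, the first condition in \eqref{goal} holds whenever $|h|\le\rho$. For $D=\rho Q$, the integral in \eqref{CS} is at most
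\[
C\rho^d+C\sum_{j\ge0:\ 2^j\delta\le1}\frac{\vol\{x\in\rho Q:P_W(x)\le2^j\delta\}}{\sigma^2+4^j\delta^2}.
\]
There are at most $C\log(1/\delta)$ terms. If the first is the largest, take $h=(\rho,\dots,\rho)$. Otherwise, apply Lemma \ref{volume} to the largest.

\medskip\noindent\textbf{Case $\min(d,m)=1$.} We first find orthonormal polynomials $p_j\in W$ and a nonempty set $Z\subset Q$ of at most $m$ points with the following property. If $P:=(\sum_jp_j^2)^{1/2}$ and $\mathfrak d(x)$ is the distance from $x$ to $Z$ in the maximum norm, then on $Q\setminus Z$,
\begin{equation}\label{zeros}
P\ge c\,\mathfrak d^m\quad\text{and}\quad|\partial^\alpha p_j|\le CP\,\mathfrak d^{-|\alpha|}.
\end{equation}

If $d=1$, take one unit polynomial $p=a\prod_i(x-z_i)$ in $W$. Let $Z$ consist of the points $x_i$ of $Q$ nearest to the complex roots $z_i$, with $Z=\{0\}$ if there is no root. We have $|a|\prod_i(1+|z_i|)\ge1$. For $x\in Q$, we have both $|x-z_i|\ge|x-x_i|$ and $|x-z_i|\ge(1+|z_i|)|x-x_i|/4$. This gives \eqref{zeros}.

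If $m=1$, take $d$ orthonormal elements of $W$. They are affine, and $P(x)$ is the distance from $(1,x)$ to a line through the origin of $\R^{d+1}$. Let $Z=\{x_1\}$, where $x_1$ minimizes $P$ on $Q$. Then
\[
|x-x_1|\le|(1,x)\wedge(1,x_1)|\le C(P(x)+P(x_1))\le2CP(x),
\]
which gives \eqref{zeros} again.

Put $r:=(L_0\delta)^{1/(\gamma+m)}$ with $L_0$ a large constant. If $r\ge\rho$, take $D:=\rho Q$. Otherwise, put
\[
\zeta:=\prod_{z\in Z}(1-\chi_r(\cdot-z))\quad\text{and}\quad\eta_j:=\zeta\chi_\rho Fp_j/P^2.
\]
Since $\zeta=0$ where $\mathfrak d\le r/4$, \eqref{zeros} gives $\|\eta_j\|_{C^\gamma}\le Cr^{-m-\gamma}$. By \eqref{K3},
\[
\Big|\int\kappa\zeta\chi_\rho F\Big|=\Big|\sum_j\int\kappa p_j\eta_j\Big|\le C/L_0\le1/8.
\]
So $D:=\{x\in\rho Q:\mathfrak d(x)\le r\}$ carries $\kappa$. In both situations, $\vol(D)\le Cr_0^d$ with $r_0:=\min(r,\rho)$. Splitting $D$ according to whether $\mathfrak d\le r_0$, we get
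\[
\int_D\frac{dx}{\sigma^2+\delta^2+P_W^2}\le C\int_0^{r_0}\frac{y^{d-1}dy}{\sigma^2+\delta^2+y^{2m}}\le L\max_{0<y\le r_0}\frac{y^d}{\sigma^2+\delta^2+y^{2m}}.
\]
Here $L=C$ if $d\ne2m$, and $L=C\log(1/\delta)$ if $d=2m$. For the maximizer $y$, the vector $h=(y,\dots,y)$ has $\lambda_m(h)=y^m$ and satisfies \eqref{goal} with $CL$ in place of $L$. This completes the proof of the theorem.

\medskip\noindent\textbf{The corollaries.} For $t\in(0,1)$, writing $h_j=t^{a_j}$ shows that the largest $V(h)$ subject to $\max(|h|^\beta,\lambda_m(h))\le t$ is $t^{\mathfrak c_m}$. So, for $\gamma=0$,
\[
\psi_{n,m}\asymp\min\{t+\sigma(nt^{\mathfrak c_m})^{-1/2}:n^{-1/\mathfrak c_m}\le t\le1\},
\]
which gives Corollary \ref{rough}. For $m=1$ we have $\lambda_1(h)=|h|$. So the minimum in \eqref{psi} is reached at equal $h_j$, which gives Corollary \ref{quotient}.

\subsection{Proof of Lemma \ref{key}}\label{p_key}

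Since the kernels are arbitrary, the sums in \eqref{class} need not be close to their means, and may be dominated by a few observations. Three auxiliary lemmas replace the law of large numbers. They are proved in Section \ref{p_aux}.

\begin{lemma}\label{ratio}
If $P,P',R$ are nonnegative random variables with $P\le R^2P'$ and $\E(P^2)\le L(\E P)^2<\infty$, then $\E P\le L\,\E(R^2)\,\E P'$.
\end{lemma}

\begin{lemma}\label{multi}
Let $T$ be a finite set, and $G$ a homogeneous multilinear polynomial of degree $k\le m$ on $\R^T$ with values in a Hilbert space.
\begin{itemize}
\item[(i)] If $\theta$ has independent coordinates with means $\mu_x$ and variances $s_x^2$, then
\[
\E|G(\theta)|^2=\sum_{J\subset T}|\partial_JG(\mu)|^2\prod_{x\in J}s_x^2
\quad\text{and}\quad
\sum_xs_x^2\,\E|\partial_xG(\theta)|^2\le m\,\E|G(\theta)|^2.
\]
\item[(ii)] Assume $3n\le\#T\le5n$ and $n\ge C$. If $S$ is a uniform subset of $T$ of size $n$ and $\zeta$ is uniform on $\{0,1\}^T$, then
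\[
\E|G(\mathbf 1_S)|^2\asymp\E|G(\zeta)|^2\quad\text{and}\quad\E|G(\mathbf 1_S)|^4\le C(\E|G(\mathbf 1_S)|^2)^2.
\]
\end{itemize}
\end{lemma}

For a finite set $T$ and a Borel set $B\subset Q$, put $\|g\|_T^2:=\sum_{x\in T}g(x)^2$ and $[g]_B^2:=n\int_{B^c}g^2$.

\begin{lemma}\label{trim}
Let $\mathbb G$ be a space of measurable functions on $Q$ of dimension at most $q$, and let $L\ge1$. There is a deterministic set $B$, with $n\vol(B)\le C_qL$, outside which every $g\in\mathbb G$ is bounded and for which the following holds. If $T$ is a Poisson process of intensity $8n$ on $Q$, or an $n$-sample from a density at least $1/2$, then with probability at least $1-1/L$,
\begin{equation}\label{trimmed}
[g]_B^2+\sup_{B^c}g^2\le C_qL\|g\|_T^2\ ;\ \forall g\in\mathbb G.
\end{equation}
\end{lemma}

We also use Mecke's formula \cite[Chapter 4]{LP}. For a Poisson process $T$ of intensity $8n$, possibly with independent marks, and for $H\ge0$,
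\begin{equation}\label{mecke}
\E\sum_{x\in T}H(x,T\setminus\{x\})=8n\int_Q\E H(x,T)\,dx.
\end{equation}

\subsubsection{Steps of the proof}

Fix $\widehat b\in\mathcal E_m$ with maximal quadratic risk at most $\delta^2$, and let $\mathbb K$ be the span of its kernels. The radius $\rho\in(0,1]$ is chosen at the end of Step 3. No constant before that point depends on it.

\medskip\noindent\textbf{Step 1: the risk controls a distance.} Consider the Hilbert space $\mathbb H:=\Pi\oplus\R\oplus\ell^2(Q)$ and the vectors
\[
\phi(x):=\big((x^\alpha)_{|\alpha|\le m},\rho^\beta\chi_\rho(x)\big),\qquad v_x:=(\phi(x),\sigma\mathbf 1_{\{x\}}),\qquad e:=(\phi(0),0).
\]
Note that $|e|^2\le2$ and $\langle p,v_x\rangle=p(x)$ for $p\in\Pi$. For a finitely supported family of weights $t=(t_x)$ and $w\in\mathbb K$, put
\[
A_t(w):=\sum_xt_xw(x)v_x,\qquad U_t:=A_t(\mathbb K),\qquad R_t:=\dist(e,U_t),\qquad W_t:=\Pi\cap U_t^\perp.
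\]
The space $W_t$ has codimension at most $m$ in $\Pi$, and
\begin{equation}\label{PW}
P_{W_t}(x)\le\dist(v_x,U_t)\ ;\ \forall x\in Q.
\end{equation}
For the design $S:=\{X_1,\dots,X_n\}$, write $U_S$ and $R_S$ when $t=\mathbf 1_S$.

Take $b=\langle z,\phi(\cdot)\rangle$, where $z$ is uniform on a centered ball of $\Pi\oplus\R$. Since $\|\rho^\beta\chi_\rho\|_{C^\beta}\le C$, a small constant radius ensures $\|b\|_{C^\beta}\le1$. Condition on $S$, and put $Z:=(z,\varepsilon)\in\Pi\oplus\R\oplus\R^S$. Then $b(0)=\langle Z,e\rangle$ and $Y_i=\langle Z,v_{X_i}\rangle$. So $\widehat b$ depends on $Z$ only through its projection on $U_S$.

If $R_S>0$, let $u$ be the unit vector along the projection of $e$ on $U_S^\perp$. Translating $Z$ by $su$ leaves $\widehat b$ unchanged and adds $sR_S$ to $b(0)$. It changes the law of $Z$ by at most $Cs$ in total variation. For $y>0$ and $s:=3y/R_S$, the translates of the set $\{|\widehat b-b(0)|\le y\}$ by $jsu$, $0\le j<J$, are disjoint. So this set has probability at most $1/J+CJs$. Optimizing in $J$,
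\begin{equation}\label{small}
\mathbb P(|\widehat b-b(0)|\le y\mid S)\le C(y/R_S)^{1/2}.
\end{equation}
With $y=cR_S$, we obtain
\begin{equation}\label{RS}
\E_f(R_S^2)\le C\delta^2\quad\text{for every $f$ as in Assumption \ref{ass}.}
\end{equation}

\noindent\textbf{Step 2: from the sample to continuous weights.} Let $\mathbb G$ be spanned by the functions $wp$ and $w\chi_\rho$, with $w\in\mathbb K$ and $p\in\Pi$. Its dimension is at most $q:=m(\dim\Pi+1)$. Let $B$ be given by Lemma \ref{trim} with $L=10$.

The linear forms $g\mapsto\int_{B^c}g\eta$, $\|\eta\|_{C^\gamma}\le1$, form a bounded subset of the dual of $\mathbb G$. Choose among them a basis of their span whose determinant is at least half of the supremum (a barycentric spanner \cite{AK}). By Cramer's rule, this provides $\eta_1,\dots,\eta_q$ of norm at most $1$, some possibly zero, with
\begin{equation}\label{spanner}
\Big|\int_{B^c}g\eta\Big|\le2\|\eta\|_{C^\gamma}\sum_{l=1}^q\Big|\int_{B^c}g\eta_l\Big|\quad\text{for all $g\in\mathbb G$ and all $\eta$.}
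\end{equation}
For $\tau\in[-1,1]^q$, put $F_\tau:=1+(8q)^{-1}\sum_l\tau_l\eta_l$. Then $\|F_\tau-1\|_{C^\gamma}\le1/8$, and $f_\tau:=F_\tau/\int F_\tau$ satisfies Assumption \ref{ass}.

Let $\tau$ be uniform, $T$ a Poisson process of intensity $8n$, and $(u_x)_{x\in T}$ uniform on $[-1/2,1/2]$, all independently. Consider the weights
\[
\theta_x:=F_\tau(x)+u_x\in[3/8,13/8]\ ;\ x\in T.
\]
Given $T$, let $k$ be the largest dimension of $U_t$ over $t\in\R^T$. After relabelling the kernels, the exterior product
\[
\omega(t):=A_t(K_1)\wedge\dots\wedge A_t(K_k)
\]
is not identically zero; put $\omega:=1$ if $k=0$. Since $v_x\wedge v_x=0$, the polynomial $\omega$ is multilinear, and it is homogeneous of degree $k$. By maximality of $k$,
\begin{equation}\label{wedge}
|e\wedge\omega(t)|=R_t|\omega(t)|\ ;\ \forall t\in\R^T.
\end{equation}
We claim that there is a function $\Delta$ of $T$ such that
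\begin{equation}\label{transfer}
\E(|e\wedge\omega(\theta)|^2\mid T)\le\Delta^2\,\E(|\omega(\theta)|^2\mid T)\quad\text{and}\quad\E(\Delta^2)\le C\delta^2.
\end{equation}

Keep each $x\in T$ with probability $F_\tau(x)/2$, and call $T'$ the resulting set. Given $\tau$, it is a Poisson process of intensity $4nF_\tau$. So $3n\le\#T'\le5n$ with probability at least $1-Ce^{-cn}$. On this event, a uniform subset $S$ of $T'$ of size $n$ is an $n$-sample from $f_\tau$. Put $\overline R^2:=\E(R_S^2\mid T,\tau,T')$ on this event and $\overline R^2:=2$ elsewhere. By \eqref{RS} and $\delta\ge n^{-\beta-1}$, we have $\E(\overline R^2)\le C\delta^2$.

Let $\zeta$ be the indicator of the set obtained by keeping each point of $T'$ with probability $1/2$. By \eqref{wedge}, Lemma \ref{ratio} and Lemma \ref{multi}(ii),
\[
\E(|e\wedge\omega(\zeta)|^2\mid T,\tau,T')\le C\overline R^2\,\E(|\omega(\zeta)|^2\mid T,\tau,T').
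\]
The left side is a polynomial of degree at most $2m$ in the indicators $\mathbf 1_{x\in T'}$. So \eqref{hyper} and Lemma \ref{ratio} give
\[
\E(|e\wedge\omega(\zeta)|^2\mid T,\tau)\le C\,\E(\overline R^2\mid T,\tau)\,\E(|\omega(\zeta)|^2\mid T,\tau).
\]
Given $(T,\tau)$, both $\zeta$ and $\theta$ have independent coordinates. Their means are $F_\tau/4$ and $F_\tau$, and their variances lie between two positive constants. By Lemma \ref{multi}(i) and homogeneity, we may replace $\zeta$ by $\theta$ on both sides, at the cost of a constant. The left side is then a polynomial of degree at most $2m$ in $\tau$. A last application of \eqref{hyper} and Lemma \ref{ratio} proves \eqref{transfer}, with $\Delta^2=C\,\E(\overline R^2\mid T)$.

\medskip\noindent\textbf{Step 3: differentiation with respect to the weights.} Let $\partial$ range over the derivatives $\partial_x$, $x\in T$, and $\sum_x\eta_l(x)\partial_x$, $l\le q$. For $G=\omega$ and for $G=e\wedge\omega$,
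\[
\sum_\partial\E(|\partial G(\theta)|^2\mid T)\le C\,\E(|G(\theta)|^2\mid T).
\]
For the first family of derivatives, this is Lemma \ref{multi}(i). The second family acts as $8q\,\partial/\partial\tau_l$, and $G(\theta)$ has degree at most $m$ in $\tau_l$, so equivalence of norms applies.

Combine this with \eqref{transfer}, Markov's inequality, and \eqref{CW} for $|\omega(\theta)|^2$ given $T$. For every $\epsilon>0$, with probability at least $1-\epsilon$, we get $\omega(\theta)\neq0$ and, at the point $\theta$,
\begin{equation}\label{good}
|e\wedge\omega|^2+\sum_\partial|e\wedge\partial\omega|^2+\delta^2\sum_\partial|\partial\omega|^2\le C_\epsilon^2\delta^2|\omega|^2.
\end{equation}
In particular,
\begin{equation}\label{tail}
\mathbb P(R_\theta>C_\epsilon\delta)\le\epsilon.
\end{equation}

On the event \eqref{good} with $\epsilon=1/10$, choose $w$ in the span of $K_1,\dots,K_k$ such that $A_\theta(w)$ is the projection of $e$ on $U_\theta$. The identity $A_t(w)\wedge\omega(t)=0$ holds for all $t$. Differentiating it at $\theta$, with $w$ fixed, gives
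\begin{equation}\label{diff}
\dist(\partial A(w),U_\theta)\,|\omega|=|A_\theta(w)\wedge\partial\omega|\le|e\wedge\partial\omega|+R_\theta|\partial\omega|.
\end{equation}
Hence $\sum_\partial\dist(\partial A(w),U_\theta)^2\le C\delta^2$. Since $\partial_xA(w)=w(x)v_x$, every unit $p\in W_\theta$ satisfies
\begin{equation}\label{emp1}
\|wp\|_T\le C\delta\quad\text{and}\quad\Big|\sum_{x\in T}\eta_l(x)w(x)p(x)\Big|\le C\delta\ ;\ l\le q.
\end{equation}
Moreover, $|A_\theta(w)-e|\le C_1\delta$ for a constant $C_1\ge1$. We now fix $\rho$ by $\rho^\beta:=2C_1\delta$; then $2\rho\le1$ if $\mathfrak a$ is large. The components of $A_\theta(w)-e$ in $\R$ and in $\ell^2(Q)$ give
\begin{equation}\label{emp2}
\sum_{x\in T}\theta_xw(x)\chi_\rho(x)\ge1/2\quad\text{and}\quad\sigma\|w\|_T\le C\delta.
\end{equation}

\noindent\textbf{Step 4: from sums to integrals.} Apply the inequalities of Markov and Chebyshev to an orthonormal basis of $\mathbb G$ in $\mathbb L^2(B^c)$. With probability at least $9/10$, we get $\#(T\cap B)\le C$ and, for all $g\in\mathbb G$ and $l\le q$,
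\begin{equation}\label{lln}
\|g\|_{T\setminus B}+\Big|\sum_{T\setminus B}g\eta_l-8n\int_{B^c}g\eta_l\Big|+\Big|\sum_{T\setminus B}\theta g-8n\int_{B^c}gF_\tau\Big|\le C[g]_B.
\end{equation}
Let $\theta^{-x}$ denote the weights with the point $x$ removed. By \eqref{mecke} and \eqref{tail}, the expected number of $x\in T\cap B$ with $R_{\theta^{-x}}>C_\epsilon\delta$ is at most $8n\vol(B)\epsilon$. Taking for $\epsilon$ a small constant, with probability at least $9/10$,
\begin{equation}\label{loo}
R_{\theta^{-x}}\le C\delta\ ;\ \forall x\in T\cap B.
\end{equation}
Let $\Omega$ be the intersection of these two events with \eqref{trimmed} and the event of Step 3. Then $\mathbb P(\Omega)\ge6/10$. Put $a:=\|w\chi_\rho\|_T$, and let $a_0\in(0,1)$ be a small constant.

Suppose first that $a\le a_0$ for some outcome in $\Omega$. For this outcome, take
\[
\kappa:=8nw\mathbf 1_{B^c},\qquad W:=W_\theta,\qquad F:=F_\tau.
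\]
For $g\in\mathbb G$, we have $\sum_{T\cap B}|g|\le C\|g\|_T$ and $[g]_B\le C\|g\|_T$. So \eqref{emp2} and \eqref{lln} give $\int\kappa\chi_\rho F\ge1/2-Ca_0$, which is \eqref{K1}. Next, $[w\chi_\rho]_B\le Ca$, $\sigma a\le C\delta$, and $[wp]_B\le C\delta$ for unit $p\in W$. This gives \eqref{K2}. Finally, \eqref{emp1} and \eqref{lln} give $|\int\kappa p\eta_l|\le C\delta$, and \eqref{spanner} gives \eqref{K3}.

\medskip\noindent\textbf{Step 5: the case of large weights.} Suppose now that $a>a_0$ throughout $\Omega$. Then $\sigma\le C\delta$, by \eqref{emp2}. It suffices to find a space $W$ of codimension at most $m$ and a constant $C_2$ such that
\begin{equation}\label{sparse}
E:=\{x\in\rho Q:P_W(x)\le C_2\delta\}\quad\text{satisfies}\quad n\vol(E)\ge c.
\end{equation}
Indeed, $\kappa:=\mathbf 1_E/\vol(E)$ and $F:=1$ then satisfy \eqref{K1}--\eqref{K3} with the radius $2\rho$.

If $\|w\chi_\rho\|_{T\setminus B}^2\ge a^2/2$ for some outcome in $\Omega$, take $W:=W_\theta$ and $g:=w\chi_\rho/a$. By \eqref{lln}, \eqref{trimmed} and \eqref{emp1},
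\[
n\int_{B^c}g^2\ge c,\qquad\sup_{B^c}|g|\le C,\qquad n\int_{B^c}g^2P_W^2\le C\delta^2.
\]
For large $C_2$, at least half of the first integral comes from $E$. This proves \eqref{sparse}.

Otherwise, for every outcome in $\Omega$, some $x\in T\cap B$ satisfies $|w(x)\chi_\rho(x)|\ge c$. In particular $x\in\rho Q$. Write
\[
\theta_xw(x)v_x=(A_\theta(w)-e)+e-A_{\theta^{-x}}(w).
\]
By \eqref{loo}, this vector is within $C\delta$ of $U_{\theta^{-x}}$. So \eqref{PW} gives $P_{W_{\theta^{-x}}}(x)\le C_2\delta$. By \eqref{mecke},
\[
6/10\le\E\,\#\{x\in T\cap\rho Q:P_{W_{\theta^{-x}}}(x)\le C_2\delta\}=8n\,\E\vol\{x\in\rho Q:P_{W_\theta}(x)\le C_2\delta\}.
\]
Hence \eqref{sparse} holds for some value of $W_\theta$. This proves Lemma \ref{key}.

\subsubsection{Proofs of Lemmas \ref{ratio}, \ref{multi} and \ref{trim}}\label{p_aux}

\begin{proof}[Proof of Lemma \ref{ratio}]
H\"older's inequality gives $\E P\le(\E\sqrt P)^{2/3}(\E P^2)^{1/3}$. So $\E P\le L(\E\sqrt P)^2$, and the Cauchy-Schwarz inequality concludes.
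\end{proof}

\begin{proof}[Proof of Lemma \ref{multi}]
The terms of the expansion $G(\theta)=\sum_J\partial_JG(\mu)\prod_{x\in J}(\theta_x-\mu_x)$ are orthogonal and have $\#J\le m$. This gives (i).

For (ii), let $j\in\{1,2\}$. On $\{0,1\}^T$, the function $|G|^{2j}$ is a multilinear polynomial of degree at most $4m$. Let $a_i$ be the sum of its coefficients of degree $i$. Its mean under independent Bernoulli$(\pi)$ variables is $\sum_ia_i\pi^i$. With $(s)_i:=s(s-1)\cdots(s-i+1)$,
\[
\E|G(\mathbf 1_S)|^{2j}=\sum_ia_i\frac{(n)_i}{(\#T)_i}\le\sum_i|a_i|\le C\max_{1/4\le\pi\le3/4}\sum_ia_i\pi^i\le C(\E|G(\zeta)|^2)^j.
\]
The last step uses \eqref{hyper}, then (i) and homogeneity.

Conversely, let $S'\subset T$ have size $s\ge n$. By homogeneity, $G(\mathbf 1_{S'})$ is $(s)_k/(n)_k$ times the average of $G(\mathbf 1_S)$ over the subsets $S\subset S'$ of size $n$. Use Jensen's inequality when $\sum_x\zeta_x\ge n$, and the Cauchy-Schwarz inequality with \eqref{hyper} otherwise. This gives
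\[
\E|G(\zeta)|^2\le C\,\E|G(\mathbf 1_S)|^2+C\,\mathbb P\Big(\sum_x\zeta_x<n\Big)^{1/2}\E|G(\zeta)|^2.
\]
The probability is at most $e^{-cn}$, so the last term can be absorbed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trim}]
Put $\ell_T(x):=\sup_{g\in\mathbb G}g(x)^2/(g(x)^2+\|g\|_T^2)$, with $0/0=0$. The numbers $\ell_{T\setminus\{x\}}(x)$, $x\in T$, are the diagonal entries of the orthogonal projection of $\R^T$ on the restrictions of $\mathbb G$. So their sum is at most $q$. By \eqref{mecke}, or by exchangeability of $n+1$ observations, $\E(n\int\ell_T)\le2q$. Put $L':=2qL$. With probability at least $1-1/L$, every $g$ with $\|g\|_T\le1$ therefore satisfies $n\int g^2/(1+g^2)\le L'$.

Start from $B_0=\emptyset$. As long as some $g\in\mathbb G$ is not identically zero on $B_0^c$ and has $n\vol(\{g\ne0\}\setminus B_0)\le L'$, add $\{g\neq0\}$ to $B_0$. Each step lowers the dimension of the space of restrictions to $B_0^c$. So the process stops, with $n\vol(B_0)\le qL'$. In the final space of restrictions, consider
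\[
\mathcal G:=\Big\{g:n\int_{B_0^c}\frac{g^2}{1+g^2}\le L'\Big\}.
\]
This set is a closed neighbourhood of $0$. It is bounded, by Fatou's lemma and the stopping rule. Choose a basis $(g_i)$ in $\mathcal G$ with maximal absolute determinant. By Cramer's rule, every element of $\mathcal G$ has its coordinates in $[-1,1]$.

Take $B:=B_0\cup\bigcup_i\{|g_i|>1\}$. Then $n\vol(B)\le3qL'$, and every $g\in\mathcal G$ satisfies $\sup_{B^c}|g|\le q$ and $[g]_B^2\le2q^2L'$. Inequality \eqref{trimmed} follows by homogeneity.
\end{proof}

\subsection{Proof of Lemma \ref{volume}}\label{p_volume}

We use two published theorems.

\medskip\noindent\textit{Semicontinuity} \cite[Main Theorem 0.2]{DK}. Let $\varphi_i\to\varphi$ in $\mathbb L^1_{\rm loc}(\mathbb C^d)$, all these functions being plurisubharmonic. Suppose that $e^{-2s'\varphi}$ is integrable near a compact set $K$, and let $0<s<s'$. Then $e^{-2s\varphi_i}\to e^{-2s\varphi}$ in $\mathbb L^1$ on a neighbourhood of $K$.

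\medskip\noindent\textit{Parametrization} \cite{Gr,Bu}. Let $E\subset[-1,1]^N$ be a compact semialgebraic set of dimension at most $d$, defined by at most $N$ polynomial conditions of degree at most $N$. For every $k\ge1$, the set $E$ is the union of the images of at most $C(N,k)$ maps of class $C^k$ from $(0,1)^d$ to $\R^N$, whose partial derivatives up to order $k$ are bounded by $1$.

\medskip In our applications of the first theorem, $e^{\varphi_i}\to e^\varphi\not\equiv0$ locally uniformly. For plurisubharmonic functions, this implies convergence in $\mathbb L^1_{\rm loc}$.

If $\rho\le t$, take $h=(\rho,\dots,\rho)$. Otherwise $\rho=t^u$ with $0\le u<1$. Take $h_j:=t^{a_j}$, where $a$ is a minimizer in \eqref{lct}. Then $|h|\le\rho$, $\lambda_m(h)\le t$ and $V(h)=t^{\mathfrak c(u)}$. It remains to show that
\begin{equation}\label{volgoal}
E:=\{x\in t^uQ:P_W(x)\le t\}\quad\text{satisfies}\quad\vol(E)\le C_\epsilon t^{\mathfrak c(u)-\epsilon}.
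\end{equation}
Decreasing $u$ to $u'$ enlarges $E$, and $\mathfrak c(u)\le\mathfrak c(u')+d(u-u')$. So it suffices to treat a finite grid of values of $u$, and we may let the constants depend on $u$. We may also assume that $W$ has codimension exactly $m$. On $\mathbb C^d$, put
\[
\Psi_W(z):=P_W(z)+\sum_j|z_j|^{1/u}.
\]
Here and below, the terms $|z_j|^{1/u}$ are omitted if $u=0$. The function $\log\Psi_W$ is plurisubharmonic.

\medskip\noindent\textbf{Step 1: integrability.} We show that $\Psi_W^{-2s}$ is integrable near every $z_0\in\mathbb C^d$, for every $s\in(0,\mathfrak c(u))$. This is the degeneration argument of \cite{FEM}. If $u>0$, only $z_0=0$ needs a proof.

Choose $\varpi\in(0,\infty)^d$ with rationally independent coordinates. By Gaussian elimination, the complex span of $W$ has a basis $(p_\alpha)_{\alpha\in I}$ such that $p_\alpha(z_0+z)$ is $z^\alpha$ plus terms $z^{\alpha'}$ with $\langle\varpi,\alpha'\rangle>\langle\varpi,\alpha\rangle$. The set $I$ contains all but $m$ of the indices of degree at most $m$. For $y>0$, write $y^\varpi z:=(y^{\varpi_j}z_j)_j$ and
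\[
\Psi^y(z):=\sum_{\alpha\in I}y^{-\langle\varpi,\alpha\rangle}|p_\alpha(z_0+y^\varpi z)|+\sum_j|z_j|^{1/u}.
\]
For fixed $y$, this is comparable to $\Psi_W(z_0+y^\varpi z)$. As $y\to0$, it converges locally uniformly to
\[
\Psi^0(z):=\sum_{\alpha\in I}|z^\alpha|+\sum_j|z_j|^{1/u}.
\]
By semicontinuity, it suffices to treat $\Psi^0$ near the origin.

Suppose that $0<|z_j|<1$ for all $j$ and $v:=\Psi^0(z)<1$. Write $|z_j|=v^{a_j}$. Then $a_j\ge u$, and $\langle a,\alpha\rangle\ge1$ for $\alpha\in I$. So the lower set $\{\alpha:\langle a,\alpha\rangle<1\}$ has at most $m$ elements of degree at most $m$. It has no other element, since it would then contain one index of each degree $0,\dots,m$. Thus $\sum_ja_j\ge\mathfrak c(u)$, which means that
\[
\Psi^0(z)\ge\prod_j|z_j|^{1/\mathfrak c(u)}.
\]
This proves the integrability.

\medskip\noindent\textbf{Step 2: uniformity.} Fix $s\in(0,\mathfrak c(u))$ and a closed ball $K\subset\mathbb C^d$. By Step 1 and semicontinuity, $W\mapsto\int_K\Psi_W^{-2s}$ is finite and continuous on the Grassmannian, which is compact. By Markov's inequality, uniformly in $W$ and $v>0$,
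\begin{equation}\label{complex}
\vol_{2d}\{z\in K:\Psi_W(z)\le v\}\le C_{s,K}v^{2s}.
\end{equation}

\noindent\textbf{Step 3: from complex to real volume.} Fix $k\ge1$, on which the constants may now depend. With $(p_j)$ an orthonormal basis of $W$, apply the parametrization theorem to
\[
\{(x/\rho,(p_j(x)/t)_j):x\in E\}.
\]
This covers $E$ by the images of at most $C$ maps $\Theta:(0,1)^d\to E$. The derivatives up to order $k$ of $\Theta$ are bounded by $\rho$, and those of $p_j\circ\Theta$ by $t$. By the area formula, one of these maps satisfies $|\det D\Theta(y_0)|\ge c\vol(E)$ at some point $y_0$.

Let $\Theta_k(y)$ be the Taylor polynomial of degree $k$ of $\Theta(y_0+y)$, viewed as a map of $\mathbb C^d$. The polynomial $p_j\circ\Theta_k$ has bounded coefficients. Those of degree at most $k$ are Taylor coefficients of $p_j\circ\Theta$, so they are at most $t$ in absolute value. On the polydisc $\mathbb D:=\{|y_j|\le t^{1/k}\}$, we therefore have $|\Theta_k|\le C\rho$ and $\Psi_W\circ\Theta_k\le Ct$.

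By B\'ezout's theorem, a point has at most $k^d$ preimages under $\Theta_k$ at which the Jacobian is nonzero. By the area formula and the submean inequality,
\[
\vol_{2d}(\Theta_k(\mathbb D))\ge k^{-d}\int_{\mathbb D}|\det D\Theta_k|^2\ge c\,t^{2d/k}\vol(E)^2.
\]
Comparison with \eqref{complex} gives $\vol(E)\le Ct^{s-d/k}$. Taking $s$ close to $\mathfrak c(u)$ and $k$ large proves \eqref{volgoal}.

\subsection{Proof of Theorem \ref{select}}

Let $\delta_0$ be the maximum of $n^{-\beta-1}$ and of the left side in the theorem. Below, $L$ denotes quantities of the form $CN^C$, independent of $\rho$. We show that, for some such $L$, the number $\delta:=2L\delta_0$ either exceeds $1$ or is admissible with a constant independent of $N$. Then \eqref{claim} gives $\psi_{n,m}\le n^{o(1)}\delta_0$, and the theorem follows since $\psi_{n,m}\ge n^{-\beta}$.

For each $\widehat b_j$, define $\mathbb K_j$, $\mathbb G_j$ and $R_{j,S}$ as in Section \ref{p_key}. Let $B_j$ be given by Lemma \ref{trim} at level $10N$, and $\eta_{j,l}$ by \eqref{spanner}. For $\|F-1\|_{C^\gamma}\le1/8$ and $w\in\mathbb K_j$, put
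\[
A_{j,F}(w):=\Big(n\int_{B_j^c}wF\phi,\ \sqrt n\,w\mathbf 1_{B_j^c}\Big)\in\Pi\oplus\R\oplus\mathbb L^2(Q),
\]
and view $e=(\phi(0),0)$ as an element of this space.

\medskip\noindent\textbf{Step 1.} We show that for every such $F$, there exists $j$ with
\begin{equation}\label{pop}
\dist(e,A_{j,F}(\mathbb K_j))\le L\delta_0.
\end{equation}
Draw $S$ from $f:=F/\int F$, and $b$ as in Section \ref{p_key}. With probability at least $3/4$, some $\widehat b_j$ has error at most $2\delta_0$. By \eqref{small} and a union bound, $\min_jR_{j,S}\le CN^2\delta_0$ with probability at least $1/2$. By Lemma \ref{trim} and the inequalities of Markov and Chebyshev, with probability at least $7/10$, for all $j$ and all $g\in\mathbb G_j$,
\[
[g]_{B_j}+\Big|\sum_Sg-n\int_{B_j^c}gf\Big|\le L\|g\|_S.
\]
Choose $S$ in both events. There exist $j$ and $w\in\mathbb K_j$ with $|\sum_{x\in S}w(x)v_x-e|\le L\delta_0$. Since $\sigma$ is fixed, $\|w\|_S\le L\delta_0$. Applying the last display to the coordinates of $w\phi$ shows that $A_{j,F}(w/\int F)$ is within $L\delta_0$ of $e$.

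\medskip\noindent\textbf{Step 2.} Let $\tau$ be uniform on $[-1,1]^{Nq}$, and $F_\tau:=1+(8qN)^{-1}\sum_{j,l}\tau_{j,l}\eta_{j,l}$. For some fixed $j$, \eqref{pop} holds at $F_\tau$ with probability at least $1/N$. Take a basis of $\mathbb K_j$ modulo the functions which vanish almost everywhere on $B_j^c$. Let $\omega(\tau)$ be the exterior product of its images under $A_{j,F_\tau}$. This polynomial has degree at most $m$ and never vanishes.

By \eqref{CW} and Markov's inequality, there is a value of $\tau$ at which \eqref{pop} holds, $|e\wedge\omega|^2\ge\E|e\wedge\omega|^2/L$ and $|\omega|^2\le L\,\E|\omega|^2$. Hence $\E|e\wedge\omega|^2\le L\delta_0^2\,\E|\omega|^2$. By equivalence of norms in each variable and by averaging, there is a value of $\tau$ at which
\[
|e\wedge\omega|^2+\sum_l|e\wedge\partial_{\tau_{j,l}}\omega|^2+\delta_0^2\sum_l|\partial_{\tau_{j,l}}\omega|^2\le L\delta_0^2|\omega|^2.
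\]
For this value, put $F:=F_\tau$, $U:=A_{j,F}(\mathbb K_j)$ and $W:=\Pi\cap U^\perp$. Let $A_{j,F}(w)$ be the projection of $e$ on $U$, and put $\kappa:=nw\mathbf 1_{B_j^c}$. The differentiation in \eqref{diff} gives
\[
|A_{j,F}(w)-e|\le L\delta_0\quad\text{and}\quad\Big|\int\kappa p\eta_{j,l}\Big|\le L\delta_0|p|\ ;\ p\in W,\ l\le q.
\]
With this final $L$, take $\rho^\beta=\delta=2L\delta_0$, unless this exceeds $1$. The first inequality gives \eqref{K1} and $\int\kappa^2\le n\delta^2$, hence \eqref{K2}. The second one and \eqref{spanner} give \eqref{K3}. So $\delta$ is admissible, as required.

\begin{thebibliography}{99}
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \textit{J. Comput. System Sci.} 74, 97--114, 2008.
\bibitem{Bu} D. Burguet. A proof of Yomdin-Gromov's algebraic lemma. \textit{Israel J. Math.} 168, 291--316, 2008.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \textit{Math. Res. Lett.} 8, 233--248, 2001.
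\bibitem{ChM} C.-K. Chu and J. S. Marron. Choosing a kernel regression estimator. \textit{Statist. Sci.} 6, 404--436, 1991.
\bibitem{CM} F. Comte and N. Marie. On a Nadaraya-Watson estimator with two bandwidths. arXiv:2001.09445, 2020.
\bibitem{FEM} T. de Fernex, L. Ein and M. Musta\c t\u a. Multiplicities and log canonical threshold. \textit{J. Algebraic Geom.} 13, 603--615, 2004.
\bibitem{DK} J.-P. Demailly and J. Koll\'ar. Semi-continuity of complex singularity exponents and K\"ahler-Einstein metrics on Fano orbifolds. \textit{Ann. Sci. \'Ecole Norm. Sup.} 34, 525--556, 2001.
\bibitem{DV} R. DeVore, R. D. Nowak, R. Parhi, G. Petrova and J. W. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.
\bibitem{Fa} J. Fan. Design-adaptive nonparametric regression. \textit{J. Amer. Statist. Assoc.} 87, 998--1004, 1992.
\bibitem{Fo} E. Fokou\'e. Multi-head attention as ensemble Nadaraya-Watson estimation: variance reduction, decorrelation, and optimal head diversity. arXiv:2605.20271, 2026.
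\bibitem{GL} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \textit{Ann. Statist.} 39, 1608--1632, 2011.
\bibitem{Gr} M. Gromov. Entropy, homology and semialgebraic geometry. \textit{Ast\'erisque} 145--146, 225--240, 1987.
\bibitem{Ho} J. Howald. Multiplier ideals of monomial ideals. \textit{Trans. Amer. Math. Soc.} 353, 2665--2671, 2001.
\bibitem{JDP} M. C. Jones, S. J. Davies and B. U. Park. Versions of kernel-type regression estimators. \textit{J. Amer. Statist. Assoc.} 89, 825--832, 1994.
\bibitem{LMR} C. Lacour, P. Massart and V. Rivoirard. Estimator selection: a new method with applications to kernel density estimation. \textit{Sankhya A} 79, 298--335, 2017.
\bibitem{LP} G. Last and M. Penrose. \textit{Lectures on the Poisson Process.} Cambridge University Press, 2017.
\bibitem{Na} E. A. Nadaraya. On estimating regression. \textit{Theory Probab. Appl.} 9, 141--142, 1964.
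\bibitem{OD} R. O'Donnell. \textit{Analysis of Boolean Functions.} Cambridge University Press, 2014.
\bibitem{Si} A. Singer. From graph to manifold Laplacian: the convergence rate. \textit{Appl. Comput. Harmon. Anal.} 21, 128--134, 2006.
\bibitem{St} C. J. Stone. Optimal rates of convergence for nonparametric estimators. \textit{Ann. Statist.} 8, 1348--1360, 1980.
\bibitem{Wa} G. S. Watson. Smooth regression analysis. \textit{Sankhya A} 26, 359--372, 1964.
\end{thebibliography}
\end{document}
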